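\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\Ver}{Ver}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{A One-Step Lyapunov Proof for ``Safe Kernel'' Consensus\\ on Robust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem for the ``safe kernel'' algorithm of Yan, Mo, Li and Wen. Agents in $\mathbb R^d$, each with at least $(d+1)F+1$ neighbors, update with weights at least $\alpha>0$. The network is $((d+1)F+1)$-robust under an $F$-local attack, or $(dF+1,F+1)$-robust under an $F$-total attack in which each faulty agent sends the same value to all its neighbors. One inequality between the sorted states at consecutive times yields a strict Lyapunov function. It follows that the $n$ benign agents converge to a common point in the convex hull of their initial states, at rate $1-\alpha^{n-1}/2$ per step. Helly's theorem is the only result quoted. An example shows, for all $d,F\geq1$, that the $F$-total statement is false if faulty agents may send different values to different neighbors.
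\end{abstract}

\section{Introduction}

Consensus protocols let a network of agents settle on a common value by local communication. When some agents are faulty, the others should still agree, and their decision should lie in the convex hull of their own initial states. For scalar states, \citet{dolev1986} achieve this on complete networks by discarding extreme values. \citet{leblanc2013} treat general topologies through the notion of network robustness.

For vector states, discarding extreme values is replaced by intersecting convex hulls, as \citet{mendes2013} and \citet{vaidyagarg2013} do on complete networks. \citet{yan2019} call the intersection a ``safe kernel'', and let each agent average its own state with the vertices of its kernel. Their main result (Theorem~5 there, which combines their Theorems~2--4) asserts exponential consensus on sufficiently robust networks. It is stated without proof.

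Proofs for closely related algorithms follow two routes. \citet{vaidya2013} writes an update based on Tverberg points as a stochastic matrix, finds a rooted graph in its support, and bounds ergodicity coefficients of long matrix products. The simpler route is the level-set argument of \citet{leblanc2013}, adapted to kernels by \citet{yan2020} and used again by \citet{chen2025}. It fixes a window of time, defines a sequence of tolerances and two sequences of sets of agents, and shows by induction that the sets shrink until one is empty. It then restarts on the next window. Both routes follow the trajectory over many steps, because the spread of the benign states need not decrease in a single one.

In this paper, we only compare two consecutive times. Project the $n$ benign states on a line, sort them, and let $D_s$ be the largest distance between two values whose ranks differ by $s$. Under the hypotheses of Theorem~\ref{thm:main}, with $\alpha$ the lower bound on the weights, we show that
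\[
D_s(k+1)\leq \alpha D_{s-1}(k)+(1-\alpha)D_{n-1}(k).
\]
Consequently $\sum_s\alpha^{-s}D_s$ drops at every step by at least the whole spread $D_{n-1}$, and exponential convergence follows. No windows, tolerance sequences, nested families of agents or matrix products are needed. The geometric part is also reduced to one application of Helly's theorem, which replaces Corollary~1, Proposition~1 and Lemmas~1--2 of \citet{yan2019}.

Sorting the states is a known device for averaging systems (see \citealp{hendrickx2013}). The closest work is that of \citet{chazelle2018}, who bounds the new order statistics by the old ones and weights each pair of agents exponentially in the difference of their ranks. These works assume symmetric or cut-balanced interactions. Robustness only guarantees that one of the two ends of an interval is pulled inward, without saying which. The maximum in the definition of $D_s$ makes the two outcomes equivalent.

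One point of the original statement needs care. Remark~3 of \citet{yan2019} says that faulty agents may send different data to different neighbors. We prove the $F$-local case in this generality. We prove the $F$-total case when each faulty agent transmits a single, arbitrary state at each time, and we show in Section~\ref{sec:example} that it is false without this restriction.

\medskip
\noindent\textit{Notations:} $\Conv$, $\Ver$ and $\diam$ stand for convex hull, vertex set and Euclidean diameter, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. Points are always counted with multiplicity.

\section{Preliminaries}

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a finite undirected graph, and let $\mathcal N_i$ be the set of neighbors of agent $i$. Given disjoint sets $\mathcal V_1,\mathcal V_2\subset\mathcal V$, call an agent of $\mathcal V_j$ \emph{$r$-exposed} if it has at least $r$ neighbors outside $\mathcal V_j$. We use robustness in the sense of \citet{leblanc2013}.

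\begin{definition}[$r$-robust network]
$\mathcal G$ is $r$-robust if, for all disjoint nonempty $\mathcal V_1,\mathcal V_2$, some agent of $\mathcal V_1\cup\mathcal V_2$ is $r$-exposed.\footnote{\citet{yan2019} ask for more than one such agent. That hypothesis is stronger, so it is covered as well.}
\end{definition}

\begin{definition}[$(r,s)$-robust network]\label{def:rs}
$\mathcal G$ is $(r,s)$-robust if, for all disjoint nonempty $\mathcal V_1,\mathcal V_2$, the $r$-exposed agents include all of $\mathcal V_1$, or include all of $\mathcal V_2$, or number at least $s$.
\end{definition}

\section{Problem Formulation}

The agents are divided into a benign set $\mathcal B$, of size $n\geq1$, and a faulty set $\mathcal F$. At time $k\geq0$, each benign agent $i$ holds a state $x^i(k)\in\mathbb R^d$. Write
\[
\varOmega(k)=\Conv\{x^i(k):i\in\mathcal B\}.
\]
Resilient consensus consists of two requirements:
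\begin{enumerate}
\item \emph{Agreement:} the benign states converge to a common limit;
\item \emph{Validity:} the benign states never leave $\varOmega(0)$.
\end{enumerate}

\subsection{Attack model}

Fix an integer $F\geq0$. The attack is \emph{$F$-total} if $|\mathcal F|\leq F$, and \emph{$F$-local} if $|\mathcal F\cap\mathcal N_i|\leq F$ for all $i\in\mathcal B$. Every $F$-total attack is thus $F$-local.

Faulty agents send arbitrary vectors, possibly in collusion and with full knowledge of the system. We call the attack \emph{consistent} if, at each time $k$, each faulty agent $j$ sends the same vector to all its neighbors. That vector is then its state $x^j(k)$. Consistent attacks form the ``malicious'' model of \citet{leblanc2013}, and unrestricted ones form the ``Byzantine'' model.

\section{The Safe Kernel Consensus Strategy}

We recall the algorithm of \citet{yan2019}.

\begin{definition}
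For a collection $\mathcal A$ of more than $F$ points of $\mathbb R^d$, let
\[
\varPsi(\mathcal A,F)=\bigcap_{S\subset\mathcal A,\ |S|=|\mathcal A|-F}\Conv(S).
\]
\end{definition}

\begin{algo}\label{alg}
At each time $k\geq0$, every benign agent $i$ does the following.
\begin{enumerate}
\item It forms the collection $\mathcal X^i(k)$ of the $|\mathcal N_i|$ values sent by its neighbors, and the kernel $\mathcal R^i(k)=\varPsi(\mathcal X^i(k),F)$.
\item It moves to
\begin{equation}\label{eq:update}
x^i(k+1)=a^i_i(k)\,x^i(k)+\sum_{v\in\Ver(\mathcal R^i(k))}a^i_v(k)\,v,
\end{equation}
where the weights sum to $1$ and are all at least a fixed constant $\alpha>0$.
\item It sends $x^i(k+1)$ to its neighbors.
\end{enumerate}
\end{algo}

\section{Algorithm Analysis}\label{sec:analysis}

Throughout this section we keep the standing assumption of \citet{yan2019}.

\begin{assumption}\label{as:degree}
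Every agent has at least $(d+1)F+1$ neighbors.
\end{assumption}

\subsection{Realizability}

\begin{theorem}[Helly's theorem; see \citealp{danzer1963}]
A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one.
\end{theorem}

The next argument is the classical proof of the centerpoint theorem, with one extra set added to the family.

\begin{lemma}\label{lem:helly}
If a convex set $C$ contains at least $dF+1$ points of $\mathcal X^i(k)$, then $C$ meets $\mathcal R^i(k)$.
\end{lemma}

\begin{proof}
Consider $C$ together with the hulls that define $\mathcal R^i(k)$. Each hull misses at most $F$ points of $\mathcal X^i(k)$. So any $d+1$ or fewer hulls share one of these points, by Assumption~\ref{as:degree}, and any $d$ or fewer share one that lies in $C$. Helly's theorem applies.
\end{proof}

Taking $C=\mathbb R^d$ shows that the kernel is a nonempty polytope. Hence \eqref{eq:update} has at least two terms, and $\alpha\leq1/2$. The kernel is an intersection of at most $2^{|\mathcal V|}$ polytopes with at most $|\mathcal V|$ vertices each. Its number of vertices is therefore bounded in terms of $|\mathcal V|$ and $d$, so admissible weights exist when $\alpha$ is small enough.

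\subsection{Resiliency}

We begin with validity, for which the argument is the usual one.

\begin{theorem}[Validity]\label{thm:valid}
Under an $F$-local or $F$-total attack, $\mathcal R^i(k)\subset\varOmega(k)$ for all $i\in\mathcal B$, and $\varOmega(k+1)\subset\varOmega(k)$.
\end{theorem}

\begin{proof}
Delete $F$ points of $\mathcal X^i(k)$, including all those sent by faulty agents. The hull of the rest contains $\mathcal R^i(k)$ and lies in $\varOmega(k)$. By \eqref{eq:update}, $x^i(k+1)\in\varOmega(k)$.
\end{proof}

Agreement will be proved under either of the following conditions:
\begin{itemize}
\item[(L)] the attack is $F$-local, and $\mathcal G$ is $((d+1)F+1)$-robust;
\item[(T)] the attack is $F$-total and consistent, and $\mathcal G$ is $(dF+1,F+1)$-robust.
\end{itemize}
Robustness enters only through the next lemma.

\begin{lemma}\label{lem:escape}
Assume (L) or (T). Let $H_1,H_2$ be disjoint half-spaces, each containing a benign state at time $k$. Then there are $i\in\mathcal B$ and $j\in\{1,2\}$ with $x^i(k)\in H_j$ and $\mathcal R^i(k)\not\subset H_j$.
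\end{lemma}

\begin{proof}
The complement of $H_j$ is convex. By Lemma~\ref{lem:helly}, it suffices to find a benign agent with state in some $H_j$ that receives at least $dF+1$ values outside $H_j$.

Under (L), let $\mathcal V_j=\{i\in\mathcal B:x^i(k)\in H_j\}$. Some agent of some $\mathcal V_j$ has at least $(d+1)F+1$ neighbors outside $\mathcal V_j$. At least $dF+1$ of them are benign, and their states lie outside $H_j$.

Under (T), let $\mathcal V_j=\{i\in\mathcal V:x^i(k)\in H_j\}$. Both sets contain a benign agent, and so does any set of $F+1$ agents. Each alternative of Definition~\ref{def:rs} thus gives a benign $(dF+1)$-exposed agent, as required.
\end{proof}

Now fix a unit vector $u$, and call $u^\top x$ the \emph{height} of $x$. Let $z_1(k)\leq\dots\leq z_n(k)$ be the heights of the benign states, and put
\[
D_s(k)=\max_{1\leq p\leq n-s}\big(z_{p+s}(k)-z_p(k)\big),\qquad 0\leq s\leq n-1.
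\]
Note that $0=D_0(k)\leq D_s(k)\leq D_{n-1}(k)$, and that $D_{n-1}(k)$ is the width of $\varOmega(k)$ in direction $u$.

\begin{lemma}\label{lem:step}
Assume (L) or (T). For $1\leq s\leq n-1$ and $k\geq0$,
\begin{equation}\label{eq:step}
D_s(k+1)\leq\alpha D_{s-1}(k)+(1-\alpha)D_{n-1}(k).
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $k$ and mark time $k+1$ by a prime. For $i\in\mathcal B$, every point used in \eqref{eq:update} has weight at least $\alpha$ and, by Theorem~\ref{thm:valid}, height in $[z_1,z_n]$. Therefore
\begin{equation}\label{eq:pull}
\alpha\,u^\top v+(1-\alpha)z_1\ \leq\ u^\top(x^i)'\ \leq\ \alpha\,u^\top v+(1-\alpha)z_n
\end{equation}
for $v=x^i$ and for every vertex $v$ of $\mathcal R^i$, hence for every $v\in\mathcal R^i$.

Take ranks $p$ and $q=p+s$, and define real numbers $\beta,\gamma$ by
\[
z_p'=\alpha\beta+(1-\alpha)z_1,\qquad z_q'=\alpha\gamma+(1-\alpha)z_n.
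\]
Then $z_q'-z_p'=\alpha(\gamma-\beta)+(1-\alpha)D_{n-1}$. We must show that $\gamma-\beta\leq D_{s-1}$, and may assume $\beta<\gamma$.

By \eqref{eq:pull}, each of the $p$ lowest benign agents at time $k+1$ has both $x^i$ and $\mathcal R^i$ in $H_1=\{x:u^\top x\leq\beta\}$. Likewise, each of the $n-q+1$ highest has both in $H_2=\{x:u^\top x\geq\gamma\}$. Lemma~\ref{lem:escape} gives a benign agent whose state lies in some $H_j$ but whose kernel does not, so it has not yet been counted in $H_j$. Hence
\[
z_{p+1}\leq\beta,\quad z_q\geq\gamma\quad(\text{if }j=1),
\qquad\text{or}\qquad
z_p\leq\beta,\quad z_{q-1}\geq\gamma\quad(\text{if }j=2).
\]
In both cases the two ranks differ by $s-1$, so $\gamma-\beta\leq D_{s-1}$.
\end{proof}

Summing these inequalities gives the theorem of \citet{yan2019}, with an explicit rate.

\begin{theorem}[Resilient consensus]\label{thm:main}
Suppose that Assumption~\ref{as:degree} and one of (L), (T) hold. For every execution of Algorithm~\ref{alg}, the benign states stay in $\varOmega(0)$, and there is $\hat x\in\varOmega(0)$ such that
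\[
\|x^i(k)-\hat x\|\leq2\Big(1-\frac{\alpha^{n-1}}{2}\Big)^{k}\diam\varOmega(0)
\qquad\text{for all }i\in\mathcal B,\ k\geq0.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:valid} gives the first claim and settles the case $n=1$. For $n\geq2$, let
\[
W(k)=\sum_{s=1}^{n-1}\alpha^{-s}D_s(k).
\]
Multiply \eqref{eq:step} by $\alpha^{-s}$ and sum over $s$. Since $D_0=0$ and $\sum_{s=1}^{n-1}\alpha^{-s}(1-\alpha)=\alpha^{1-n}-1$,
\[
W(k+1)\leq\big(W(k)-\alpha^{1-n}D_{n-1}(k)\big)+(\alpha^{1-n}-1)D_{n-1}(k)=W(k)-D_{n-1}(k).
\]
As $\alpha\leq1/2$, we also have $D_{n-1}\leq\alpha^{n-1}W\leq2D_{n-1}$. With $\rho=1-\alpha^{n-1}/2$, it follows that $W(k+1)\leq\rho W(k)$, and so $D_{n-1}(k)\leq2\rho^kD_{n-1}(0)$. Maximizing over $u$ gives $\diam\varOmega(k)\leq2\rho^k\diam\varOmega(0)$. Finally, take $\hat x$ in the intersection of the nested nonempty compact sets $\varOmega(k)$.
\end{proof}

\begin{remark}
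Lemma~\ref{lem:step} involves only the values received at time $k$. Theorem~\ref{thm:main} therefore holds, with the same proof, on directed and time-varying networks, provided that $\mathcal B$ is fixed and the hypotheses hold for in-neighbors at every step.
\end{remark}

\section{An Example with Inconsistent Messages}\label{sec:example}

This section shows that consistency cannot be removed from (T). It is not used in the proof above. The faulty agents confirm to each group its own value, as in the necessity argument of \citet{vaidya2013}. What has to be arranged is that the network is also $(dF+1,F+1)$-robust.

\begin{proposition}
For all $d,F\geq1$, there are a $(dF+1,F+1)$-robust network satisfying Assumption~\ref{as:degree}, initial states, and an inconsistent $F$-total attack for which Algorithm~\ref{alg} fails to reach agreement, whatever admissible weights are used.
\end{proposition}

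\begin{proof}
Take two disjoint cliques $L$ and $U$ of size $c=(dF+1)(F+1)$, and join them by an $F$-regular bipartite graph. Add $dF$ \emph{hubs}, each adjacent to all other agents. Every degree is at least $c-1+(d+1)F$, so Assumption~\ref{as:degree} holds.

\emph{Robustness.} Write ``exposed'' for $(dF+1)$-exposed. Suppose that disjoint sets $\mathcal V_1,\mathcal V_2$ each contain an unexposed agent, and that at most $F$ agents are exposed. An unexposed hub in one set would leave at most $dF$ agents in the other, all of them exposed by the degree bound. So every hub in $\mathcal V_1\cup\mathcal V_2$ is exposed, and one of the sets, say $\mathcal V_1$, contains fewer than $F$ hubs.

An unexposed agent of $\mathcal V_j$ thus lies in $L$ or $U$, and $\mathcal V_j$ contains all but at most $dF$ agents of that clique. Since $c>2dF$, the two sets get different cliques, say $L$ for $\mathcal V_1$ and $U$ for $\mathcal V_2$. Then $|U\cap\mathcal V_1|\leq dF$, so at least $c-dF-dF^2=F+1$ agents of $L\cap\mathcal V_1$ have no neighbor in $U\cap\mathcal V_1$. Outside $\mathcal V_1$, each of them is adjacent to $F$ agents of $U$ and to at least $dF-F+1$ hubs. They are all exposed, which is a contradiction.

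\emph{The attack.} Let $F$ hubs be faulty. They always send $e_1$ to $U$ and $0$ to everyone else. Divide the other hubs into groups $Q_2,\dots,Q_d$ of size $F$. Start $L$ at $0$, $U$ at $e_1$, and $Q_h$ at $e_h$. We claim that, at all times, $L$ is at $0$, $U$ is at $e_1$, and each agent of $Q_h$ is at a point $\mu e_1+\lambda e_h$ with $\lambda>0$.

Assume this at time $k$. For each $h\geq2$, a benign agent receives at most $F$ values with nonzero $h$-th entry. Deleting them shows that every kernel lies on the first coordinate axis. The benign hubs give positive weight to their own states, so these keep the claimed form. For an agent of $L$, delete the $F$ values received from $U$. What remains are copies of $0$ and points with $x_2+\dots+x_d>0$, and their hull meets the first axis only at $0$. The kernel, being nonempty, is $\{0\}$, and the agent stays at $0$. In the same way, the agents of $U$ stay at $e_1$. This proves the claim, so $L$ and $U$ never agree.
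\end{proof}

Inconsistent $F$-total attacks are still tolerated on $((d+1)F+1)$-robust networks, since they fall under (L).

\section{Conclusion}

Under Assumption~\ref{as:degree} and either (L) or (T), the convergence of the safe kernel algorithm follows from one use of Helly's theorem, one count of agents in two half-spaces, and a telescoping sum. The consistency requirement in (T) cannot be dropped. Our rate depends only on $n$ and $\alpha$, and we do not claim that it is optimal. It would be useful to know how much it improves on networks that are more robust than required.

\begin{thebibliography}{99}

\bibitem[Chazelle(2018)]{chazelle2018}
Chazelle, B. (2018).
A sharp bound on the $s$-energy and its applications to averaging systems.
arXiv:1802.01207.

\bibitem[Chen et~al.(2025)]{chen2025}
Chen, H., Wen, C., and Li, X. (2025).
Resilient multi-dimensional consensus and distributed optimization against agent-based and denial-of-service attacks.
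arXiv:2510.06835.

\bibitem[Danzer et~al.(1963)]{danzer1963}
Danzer, L., Gr\"unbaum, B., and Klee, V. (1963).
Helly's theorem and its relatives.
\emph{Proceedings of Symposia in Pure Mathematics}, 7, 101--180.

\bibitem[Dolev et~al.(1986)]{dolev1986}
Dolev, D., Lynch, N.A., Pinter, S.S., Stark, E.W., and Weihl, W.E. (1986).
Reaching approximate agreement in the presence of faults.
\emph{Journal of the ACM}, 33(3), 499--516.

\bibitem[Hendrickx and Tsitsiklis(2013)]{hendrickx2013}
Hendrickx, J.M. and Tsitsiklis, J.N. (2013).
Convergence of type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Transactions on Automatic Control}, 58(1), 214--218.

\bibitem[LeBlanc et~al.(2013)]{leblanc2013}
LeBlanc, H.J., Zhang, H., Koutsoukos, X., and Sundaram, S. (2013).
Resilient asymptotic consensus in robust networks.
\emph{IEEE Journal on Selected Areas in Communications}, 31(4), 766--781.

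\bibitem[Mendes and Herlihy(2013)]{mendes2013}
Mendes, H. and Herlihy, M. (2013).
Multidimensional approximate agreement in Byzantine asynchronous systems.
In \emph{45th ACM Symposium on Theory of Computing}.

\bibitem[Vaidya(2013)]{vaidya2013}
Vaidya, N.H. (2013).
Iterative Byzantine vector consensus in incomplete graphs.
arXiv:1307.2483.

\bibitem[Vaidya and Garg(2013)]{vaidyagarg2013}
Vaidya, N.H. and Garg, V.K. (2013).
Byzantine vector consensus in complete graphs.
In \emph{ACM Symposium on Principles of Distributed Computing}. arXiv:1302.2543.

\bibitem[Yan et~al.(2019)]{yan2019}
Yan, J., Mo, Y., Li, X., and Wen, C. (2019).
A ``safe kernel'' approach for resilient multi-dimensional consensus.
arXiv:1911.10836.

\bibitem[Yan et~al.(2020)]{yan2020}
Yan, J., Li, X., Mo, Y., and Wen, C. (2020).
Resilient multi-dimensional consensus in adversarial environment.
arXiv:2001.00937.

\end{thebibliography}

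\end{document}
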